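# Chromatic Nearest Neighbor Searching in High Dimensions: The Near Neighbor Exponent Suffices for Few Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chromatic $k$ nearest neighbor query asks for the most frequent color among the $k$ data points closest to a query point. Mount, Netanyahu, Silverman and Wu bounded its cost in terms of the query's chromatic density $\delta$, assuming that the dimension, $k$, and the number of colors are constants. We remove these three assumptions for Euclidean space with $O(\log n)$-bit coordinates.

Fix $\epsilon,\eta>0$ and let $\alpha=1-(1+\epsilon)^{-2}$. We give a Monte Carlo data structure of size $O(d\log n+n^{1+\eta})$ that returns the exact answer, for any $k$, whenever $\delta>\epsilon$. (Here $\delta$ is defined with a strict inequality that excludes ties.) With $n^{o(1)}$ colors, the expected query time is $O(d\log n+n^{1-\alpha^2+\eta})$. For every $\epsilon$, the exponent $1-\alpha^2$ is the one that is optimal, in the list-of-points model with near-linear space, for finding a *single* approximate near neighbor. We attain the same exponent for unweighted approximate spherical range counting. With arbitrarily many colors we obtain the exponent $1-\alpha^2\min(\alpha^2,1/2)$. The main tool is a new extremal bound on trees of points separated by balls.

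**Key words:** Chromatic nearest neighbors, classification, approximate range counting, high dimensions, query sensitive analysis, entropy.

## 1 Introduction.

Let $P$ be a multiset of $n$ points in Euclidean space $R^d$, each having one of $C$ colors. Given a point $q$ and an integer $k$, we wish to find the *mode*, the color that is most frequent among the $k$ nearest neighbors of $q$. Mount et al. [11] asked when this can be done without finding the neighbors themselves, and proposed the following measure of how easy a query is.

Let $r_k$ be the distance from $q$ to its $k$th nearest neighbor. Let $m_1(r)\ge m_2(r)\ge\cdots$ be the color counts in the closed ball $B(q,r)$, and put
$$Exs(r)=k-m_2(r)-\sum_{i>1}m_i(r).$$
This function is nonincreasing. If it is positive at some $r\ge r_k$, then the leading color in $B(q,r)$ is the unique mode. The *chromatic density* is
$$\delta(q)=\sup\{\epsilon\ge0: Exs((1+\epsilon)r_k)>0\},$$
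or zero if this set is empty. The definition in [11] also allows $Exs=0$. The two agree when $k=1$, and when there are two colors and $k$ is odd.

For constant $d$, $k$ and $C$, the query time in [11] is $O(\log^2 n+\Delta^d\log\Delta)$, where $\Delta=O(1/\delta)$. Later work has also concentrated on low dimensions. Flores-Velazco and Mount [6] gave bounds sensitive to the class boundaries for $k=1$. Van der Horst, Löffler and Staals [8] gave sublinear query times, independent of $k$, on the line and in the plane.

In high dimensions the benchmark is approximate near neighbor searching. For an approximation factor $c>1$, write
$$\alpha=1-\frac1{c^2},\qquad\text{so that}\qquad 1-\alpha^2=\frac{2c^2-1}{c^4}.$$
Andoni, Laarhoven, Razenshteyn and Waingarten [1] find one $c$-approximate near neighbor in time $n^{1-\alpha^2+o(1)}$ with near-linear space. They also prove this exponent optimal for list-of-points structures, a model that captures hashing and filtering. Listing $k$ neighbors costs at least $k$, however, and an estimate from a sample does not suffice when the vote is decided by one point.

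What is needed is *approximate range counting* [3], which asks for a number between $|P\cap B(q,r)|$ and $|P\cap B(q,cr)|$. When the annulus is empty, this number must be exact. For $c=1+\epsilon$, dimension reduction gives fast queries with space $n^{O(1/\epsilon^2)}$ [5]. Kalavas and Psarros [10] recently obtained space $\tilde O(n)$, even for weighted points. Their query time is
$$n^{1-\Theta(\epsilon^4/\log(1/\epsilon))}+t^{\varrho}n^{1-\varrho},$$
where $\varrho=\Theta(\epsilon^2)$ and $t$ is the number of points in the annulus. This is linear in the worst case.

We show that counting, and with it classification, can be done with exactly the near neighbor exponent.

Throughout, data and query points have $O(\log n)$-bit integer coordinates, and $d\le n^{O(1)}$. We use the real RAM with the floor function. Query times are expected. For each query chosen independently of the structure's randomness, the guarantees hold with probability at least $1-1/n$. Preprocessing takes polynomial time, with a degree that depends on the fixed parameters.

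**Theorem 1.1** *Fix $c>1$ and $\eta>0$. There is a structure of size $O(d\log n+n^{1+\eta})$ that, given $q$ and $r$, returns a number between $|P\cap B(q,r)|$ and $|P\cap B(q,cr)|$ in time $O(d\log n+n^{1-\alpha^2+\eta})$.*

**Theorem 1.2** *Fix $\epsilon,\eta>0$ and let $\alpha=1-(1+\epsilon)^{-2}$. There are structures of size $O(d\log n+n^{1+\eta})$ that, given any $k\le n$ and any $q$ with $\delta(q)>\epsilon$, return the mode in time*

*(i) $O(d\log n+C^{\alpha^2}n^{1-\alpha^2+\eta})$, and*

*(ii) $O(d\log n+n^{1-\alpha^2\min(\alpha^2,1/2)+\eta})$, regardless of $C$.*

For example, when $\epsilon=1$ the exponents are $7/16$ for few colors and $23/32$ for arbitrarily many. The hard instances of [1] have one near point with all others far, and $O(\log n)$ two-color queries with $k=1$ identify that point. Thus an improvement of the exponent in (i) would have to overcome the list-of-points lower bound. We claim no lower bound for unrestricted data structures.

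The promise on $\delta$ can be removed at some cost in the exponent.

**Corollary 1.1** *Fix $C$ and $\eta>0$. There is a structure of size $O(dn+n^{1+\eta})$ that answers every chromatic $k$ nearest neighbor query exactly, without being told $\delta=\delta(q)$, in time $O(d\,n^{1-(\delta/(1+\delta))^2+\eta})$.*

In outline, the query algorithm learns a ball that approximates its own. It corrects mistakes found in a random sample of size about $n^{\alpha^2}$, in the manner of the perceptron [12]. When about $n^{1-\alpha^2}$ mistakes remain, it looks up a stored count for the learned ball and corrects that count by listing them.

The difficulty is the size of the table, since the number of corrections may be far larger than $1/\alpha^2$. We store only the balls reached by queries with few points in their annulus, and we show that a missing entry reveals enough slack to answer at once. The stored balls form *separation trees*. Our main technical result is that such a tree on $m$ points has at most $m^{1/\alpha^2+o(1)}$ leaves. For $m=n^{\alpha^2}$ this is near-linear in $n$.

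Section 2 describes the preprocessing used to list mistakes, and Section 3 presents the counting algorithm. Section 4 bounds the size of its table. Section 5 treats chromatic queries.

## 2 Preprocessing.

We write $O^*(f)$ for $O(n^\eta f)$, where $\eta>0$ can be made as small as we like by adjusting constants. "With high probability" means with probability $1-n^{-A}$ for any desired constant $A$.

### 2.1 Normalization.

Let $\xi>0$ be a small constant. It suffices to handle $O(\log n)$ radii, in geometric progression with ratio $1+\xi$. Apply a Johnson–Lindenstrauss map [9] to dimension $d'=O(\log n)$. With high probability, it distorts the distances from $q$ to $P$ by at most a factor $1\pm\xi$. For each radius, rescale the points and round the query to a lattice of mesh $\xi/\sqrt{d'}$. These steps reduce $c$ by a factor $1-O(\xi)$, and the effect on the exponent is absorbed in $O^*$.

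We may therefore assume that $P\subset R^{d'}$, that the radius is 1, and that $q$ is a lattice point. A point is *near* if its distance from $q$ is at most 1, *far* if it is at least $c$, and *fuzzy* otherwise. A count for a set $U$ is *valid* if it lies between the number of near points of $U$ and the number that are not far.

Let $\mathcal G$ be the set of lattice points within distance $c$ of some data point. A volume bound gives $|\mathcal G|\le n\cdot O(c/\xi)^{d'}=n^{O(1)}$.

### 2.2 Searching under two conditions.

Fix $\beta\in(0,1)$. A *condition* consists of a center $y\in R^{d'+1}$ and thresholds with $1\le a_1\le(1-\beta)a_2$ and $a_2\le c^2$. We regard $R^{d'}$ as a coordinate hyperplane of $R^{d'+1}$. There are two kinds of conditions.

- A point $p$ meets a *low* condition *strictly* if $|p-y|^2\le a_1$, and *loosely* if $|p-y|^2<a_2$.
- It meets a *high* condition strictly if $|p-y|^2\ge a_2$, and loosely if $|p-y|^2>a_1$.

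The next lemma adapts the data-dependent filter trees of [1, 2] so that both kinds can be imposed together.

**Lemma 2.1** *A set of at most $N\le n$ points can be stored in space $O^*(N)$ to support the following query. Given a low condition, at most one high condition, and $L\ge1$, in expected time $O^*(N^{1-\beta^2}+L)$ we either list the points meeting the conditions strictly or report overflow. Overflow is reported only if more than $L$ points meet the conditions loosely. A list is complete with high probability.*

**Proof:** Choose a small constant $\zeta>0$ and then a large constant $T$. Put
$$t=\sqrt{2\ln T},\qquad \tau=\frac{\zeta^2}{16T},\qquad n_j=N\,T^{-(1-5\zeta)j}.$$

*Construction.* Partition the points by a randomly shifted grid of side $2cd'$. A point meeting the low condition strictly shares a cell with the projection of its center with probability at least $1/2$. We search only that cell.

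Each cell is the root of a tree. A node has a level $j$, a set $V$ of at most $n_j$ points, and a ball $B(x,R)\supseteq V$. Roots have level 0 and polylogarithmic radius. A node is a leaf if $|V|\le1$ or $R\le\zeta$.

At any other node, first move the points of $B(x,(1-\zeta)R)$ to a child. For the other points let $u_p=(p-x)/|p-x|$. While some remaining $p$ has at least $\tau n_j$ remaining points $p'$ with $\langle u_p,u_{p'}\rangle\ge\zeta^2/2$, move these points to a child. They lie within distance $R\sqrt{1-\zeta^4/16}$ of $x+(\zeta^2R/4)u_p$. We call all these children *shrinks*. There are at most $1+1/\tau$ of them, and they keep level $j$.

Let $V'$ be the remainder. If $|V'|\le n_{j+1}$, it becomes one child at level $j+1$. Otherwise we *hash* it. Draw standard Gaussian vectors $z_1,\dots,z_T$, and put $p$ in the first bucket $i$ for which $(1-\zeta)t\le\langle z_i,u_p\rangle\le t$. Discard unassigned points and buckets with more than $n_{j+1}$ points. The other nonempty buckets become children at level $j+1$. All children at level $j+1$ keep the ball $B(x,R)$.

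A path has $O(\log n)$ level increases and $O(\log\log n)$ shrinks. Hence the total size is $O^*(N)$.

We need one property of a hashed set $V'$. For a unit vector $u$, suppose that $s$ of its points have $\langle u_p,u\rangle\ge\zeta$. Their mean direction vector has squared length at least $\zeta^2$. So one of them has inner product at least $\zeta^2/2$ with at least $\zeta^2s/2$ of them. It follows that
$$s\le2\tau n_j/\zeta^2\le|V'|/8.\tag{1}$$

*Query.* Visit every shrink and every unhashed remainder, and test singleton leaves directly. Scan a leaf with $R\le\zeta$ if its center is within distance $\zeta$ of meeting each condition strictly. All of its points then meet the conditions loosely.

At a hashed set $V'$, consider a condition with center $y$. Let $S=R^2+|y-x|^2$, and let $u_y$ be the direction of $y-x$ (arbitrary if $y=x$). For $p\in V'$, the number $S_p=|p-x|^2+|y-x|^2$ lies in $[(1-2\zeta)S,S]$, and
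$$|p-y|^2=S_p\,(1-\theta_p\langle u_p,u_y\rangle)\quad\text{for some }\theta_p\in[0,1].$$
Call a low condition *selective* if $S\ge(1-\zeta)a_2$, and a high condition selective if $S\le(1+4\zeta)a_1$.

If a condition is not selective, the formula and (1) show that at least $7/8$ of $V'$ meets it loosely. When no condition is selective, we scan $V'$.

Otherwise take a selective condition. Let $u=u_y$ if it is low, and $u=-u_y$ if it is high. A point meeting it strictly has $\langle u_p,u\rangle\ge1-a_1/S_p$ in the first case, and $\langle u_p,u\rangle\ge a_2/S_p-1$ in the second. Both bounds are at least $\beta-4\zeta$. We visit the buckets with $\langle z_i,u\rangle\ge(\beta-5\zeta)t$.

The scanned sets are disjoint, and at least half of each meets the conditions loosely. If their total size would exceed $2L$, we report overflow.

*Analysis.* The expected number of buckets visited at a node is at most $T^{1-(\beta-5\zeta)^2}$. The choices and positions of the shrinks along a path contribute a factor $\exp(O((\log\log n)^2))$. So the expected number of visited nodes is $N^{1-\beta^2+O(\zeta)}n^{o(1)}$.

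Now follow a point $p$ that meets the conditions strictly through a hashing step in which buckets are visited. It is assigned a bucket with probability tending to 1 as $T$ grows. Condition on all the values $\langle z_i,u_p\rangle$. The components of the $z_i$ orthogonal to $u_p$ are still Gaussian, so the bucket of $p$ passes the query's test with probability at least $1/2$. Its expected size is at most
$$\tau n_j+n_jT^{-(1-2\zeta)^2}\le2T^{-\zeta}n_{j+1}.$$
Thus $p$ survives the step with probability at least $1/3$. For large $T$, it is found with probability $\Omega(n^{-\zeta})$. Taking $O(n^\zeta\log n)$ independent copies completes the proof. $\square$

## 3 Search Algorithm.

We now compute a valid count for a set $U$ of at most $N\le n$ points. The algorithm has a parameter $E\in[1,N]$, and we require that
$$N/E\le E\qquad\text{or}\qquad c^2>2.\tag{2}$$
The choice $E=N^{1-\alpha^2}$ satisfies (2), because $\alpha^2>1/2$ implies $c^2>2$.

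### 3.1 States.

A *state* is a record of the updates made so far. It partitions $U$ into three groups, $In$, $Mid$ and $Out$. Initially $Out=U$.

After the first update, the state determines a point $x$ with $|q-x|\le1$ and the number $o=\xi\lfloor|q-x|^2/\xi\rfloor$. Put $y=(x,\sqrt o)$. Then $p$ belongs to $In$ if $|p-y|^2\le1+2\xi$, to $Out$ if $|p-y|^2\ge c^2-2\xi$, and to $Mid$ otherwise.

An *update* uses either a near point $p\notin In$ (sign $+$) or a far point $p\notin Out$ (sign $-$). The first update sets $x=p$. Each later one replaces $x$ by $x\pm\frac{\xi}{8c^2}(p-x)$. The record contains $p$, the sign, the new value of $o$, and the step of the algorithm that supplied $p$, including its loop index.

**Lemma 3.1** *There are at most $D=1+16c^2/\xi^2$ updates.*

**Proof:** We have $2\langle q-x,p-x\rangle=|p-x|^2+|q-x|^2-|p-q|^2$. This is at least $\xi$ for sign $+$, and at most $-\xi$ for sign $-$. In both cases $|p-x|\le2c$. So each update after the first decreases $|q-x|^2$ by at least $\xi^2/(16c^2)$. $\square$

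In particular, there are only $n^{O(1)}$ possible states. For a state and a query, define three pairs of sets.

- The *mistakes* are $M^+$, the near points of $Out$, and $M^-$, the far points of $In$.
- $Y^+$ consists of the points of $Out$ that are not far, and $Y^-$ of the points of $In$ that are not near.
- The *suspects* are $S^+$, the points outside $In$ that are not far, and $S^-$, the points outside $Out$ that are not near.

Thus $M^\pm\subseteq Y^\pm$ and $S^\pm\subseteq Mid\cup Y^\pm$.

Lemma 2.1 applies with $\beta=\alpha-O(\xi)$. With a low condition at $q$ and a high condition at $y$, it lists $M^+$, and the points meeting the conditions loosely are $S^+$. Exchanging the roles of $q$ and $y$ gives $M^-$ and $S^-$. In the initial state only the low condition at $q$ is needed.

Put $b=|In|+|Mid|/2$.

**Lemma 3.2** *Suppose that at least $3/4$ of $Mid$ is fuzzy and that $|M^+|,|M^-|\le Z$. Then:*

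*(i) there are at most $b+Z$ near points;*

*(ii) if $|Mid|\ge4Z$, then $b$ is valid;*

*(iii) for each sign, if $|Y^\pm|\ge2Z$, then $b\pm Z$ is valid;*

*(iv) $b+|M^+|-|M^-|$ is valid.*

**Proof:** The number of near points is at most $b-|Mid|/4+|M^+|-|Y^-|$. The number of points that are not far is at least $b+|Mid|/4-|M^-|+|Y^+|$. Each claim follows. $\square$

### 3.2 The algorithm.

Let $\Lambda$ be a large constant times $\log n$. Put $\Delta_i=N/2^i$ for $0\le i\le\ell$, where $\ell$ is the last index with $\Delta_\ell\ge E$. Put $Z_i=2\Lambda\Delta_i$ and $w=25\Lambda$.

Give the points independent uniform priorities in $[0,1]$, and let $U_i$ contain those of priority at most $1/\Delta_i$. For each possible state with $Mid\neq\emptyset$, draw $\Lambda$ random *sentinels* from $Mid$. By Chernoff and union bounds, the following hold with high probability for all states, all $q\in\mathcal G$, and all $i$.

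- If no sentinel is near or far, then at least $3/4$ of $Mid$ is fuzzy.
- If $U_i$ contains no mistake, then there are at most $\Lambda\Delta_i$ mistakes.
- For $X=S^+,S^-$ or $U$, we have $|X\cap U_i|\le2|X|/\Delta_i+\Lambda$.

We check these properties during preprocessing and resample if necessary. A query outside $\mathcal G$ sees only far points, and the algorithm below returns 0 for it in the initial state.

A table, defined shortly, stores $|In|$, $|Mid|$ and the sentinels for certain states. Starting from the initial state, we proceed as follows.

(0) (Lookup) If the state is not in the table, return the smallest value noted in step 2(a) so far.

(1) (Sentinels) If some sentinel is near or far, update with the first such sentinel and go to step 0.

(2) (Samples) For $i=0,\dots,\ell$:

&emsp;(a) Note the value $b+Z_i$. If $|Mid|\ge4Z_i$, return $b$.

&emsp;(b) For each sign, list $M^\pm\cap U_i$. On overflow, return $b\pm Z_i$.

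&emsp;(c) If a mistake was found, update with the one of least priority and go to step 0.

(3) (Correction) For each sign, list $M^\pm$ in all of $U$, using Lemma 2.1 with $L=6Z_\ell$. On overflow, return $b\pm Z_\ell$. Otherwise return $b+|M^+|-|M^-|$.

Step 2(b) has two implementations. If $N/E\le E$, we scan $U_i$ and declare overflow exactly when $|S^\pm\cap U_i|>w$.

Otherwise $c^2>2$ by (2). Every $p\in In$ then satisfies
$$|p-q|^2\le2|p-x|^2+2|q-x|^2\le2+6\xi<c^2,$$
so $M^-$ is always empty. In this case we examine only the sign $+$, and we implement step 2(b) by Lemma 2.1 with $L=w$.

The *reference run* of a query omits step 0 and always implements step 2(b) by scanning, for the same signs as the actual run. The table contains the states visited by the reference runs of all $q\in\mathcal G$. It can be built in polynomial time.

**Lemma 3.3** *With high probability the algorithm returns a valid count. Its expected time is $O^*(N^{1-\alpha^2}+E)$.*

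**Proof:** As long as the lists are complete, the sequence of states does not depend on the randomness of Lemma 2.1. So a union bound shows that all lists are complete with high probability.

On entering iteration $i>0$, there is no mistake in $U_{i-1}$. Hence there are at most $Z_i$ mistakes, which is also true for $i=0$. Lemma 3.2 therefore applies with $Z=Z_i$, and a return in step 2(a) is valid.

If step 2(b) is reached and $|Y^\pm|<2Z_i$, then $|S^\pm|<6Z_i$, and so $|S^\pm\cap U_i|\le w$. Thus an overflow implies $|Y^\pm|\ge2Z_i$, and the returned count is valid. Step 3 is justified in the same way, together with Lemma 3.2(iv).

It remains to consider a missing state. The actual run can leave the reference run only by passing an overflow that Lemma 2.1 did not report. Such an overflow has sign $+$, so the value $b+Z_i$ noted at that moment was valid. By Lemma 3.2(i), every noted value is at least the number of near points. Hence the smallest noted value is valid.

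There are $O(\log n)$ listing operations. Each either uses Lemma 2.1 or scans $O(N/E+\log n)=O(E+\log n)$ points. $\square$

## 4 Analysis of the Table Size.

Put $K=1/\alpha=c^2/(c^2-1)$.

A *separation tree* is a rooted tree in which each node other than the root is labeled by a point, and each leaf has a *center*. Both are points of a Euclidean space of any dimension. Each internal node has near type or far type, and the root has near type. Let $u$ be an internal node, and let $q$ be the center of a leaf below its child $v$. We require the following.

- If $u$ has near type, the label of $v$ is within distance 1 of $q$, and the labels of the other children of $u$ are at distance at least $c$ from $q$.
- If $u$ has far type, the label of $v$ is at distance at least $c$ from $q$, and the labels of the other children are within distance 1.

**Theorem 4.1** *Fix $c>1$, $D$ and $\eta>0$. For all large $m$, a separation tree of depth at most $D$ that uses at most $m$ distinct labels has at most $m^{K^2+\eta}$ leaves.*

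The exponent is best possible whenever $K^2$ is an integer. To see this, split $m$ orthogonal vectors of squared length $c^2/2$ into $K^2$ equal groups, one for each level. Give each leaf the center obtained by multiplying the sum of its labels by $\alpha$. This tree has $\Omega(m^{K^2})$ leaves.

Before proving the theorem, we apply it.

**Lemma 4.1** *The table has $O^*((N/E)^{K^2})$ entries.*

**Proof:** The *signature* of a state is its record with the points supplied by step 2(c) erased, and with each sentinel replaced by its index. There are $\log^{O(1)}n$ signatures. Among states with one signature, the erased points determine the state. Arrange these sequences of points in a trie. Its depth is at most $D$, and its labels lie in $U_\ell$, which has $O(N/E+\log n)$ points.

As the center of a leaf, take a query whose reference run visits that state. The children of a trie node extend one state, with one index $i$ and one sign. For sign $+$, their labels lie in $Out\cap U_i$. Those that are not far from the leaf's center belong to its set $S^+\cap U_i$. There are at most $w$ of them, since its reference run did not overflow there. The sign $-$ is symmetric.

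Thus each leaf violates the definition of a separation tree only at $w$ or fewer siblings per level. Mark each node independently with probability $1/(w+1)$. Retain a leaf if its whole path is marked and none of its offending siblings is marked. This happens with probability at least $(e(w+1))^{-D}$. The retained leaves and their ancestors form a separation tree, to which Theorem 4.1 applies. $\square$

With $E=N^{1-\alpha^2}$, the table has size $O^*(N)$. Lemma 3.3 now gives a structure of size $O^*(N)$ and query time $O^*(N^{1-\alpha^2})$ for any set of $N$ points. This proves Theorem 1.1.

The rest of the section proves Theorem 4.1. We first find a random center whose entropy is as large as possible relative to its variance. We then show that replacing one of its labels by a sibling forces this entropy to be small. The replacement is conditioned on several independent observations, as in the Kővári–Sós–Turán argument. Entropy and variance are compared in a different margin problem in [7].

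### 4.1 Dense cells.

Suppose that the theorem fails. After deleting leaves, we have a sequence of trees with $m\to\infty$ and exactly $\lceil m^{K^2+\eta}\rceil$ leaves. In the rest of Section 4, $\log$ and the entropy $H$ are taken to base $m$. Centers of distinct leaves are at least $c-1$ apart, as their lowest common ancestor shows.

Define the *density* of a set $A$ of at least two centers to be $\log|A|/\mathrm{rad}(A)^2$, where $\mathrm{rad}$ is the radius of the smallest enclosing ball. Repeatedly remove a set of maximum density, called a *cell*, while at least half of the centers remain.

The densities are nonincreasing and are $O(1)$. They are also at least $\eta$ for large $m$. Indeed, every center is within distance 1 of one of $m$ labels, so some unit ball contains at least $m^\eta$ remaining centers. Consequently, cells have radius $O(1)$ and size $m^{\Omega(1)}$.

Group the densities into intervals of length $1/\ln m$, and keep the group containing the most centers. Let $\mathcal Q$ be its set of centers and $\lambda$ its largest density. Then
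$$\log|X|\le\lambda\,\mathrm{rad}(X)^2\ \text{ for nonempty } X\subseteq\mathcal Q,\qquad \log|A|\ge\lambda\,\mathrm{rad}(A)^2-o(1)\ \text{ for each cell } A.\tag{3}$$
Both statements survive if we discard cells or shrink them by polylogarithmic factors.

For each cell, descend from the root as long as some child holds more than a $1/\ln^2m$ fraction of the cell's current centers, each time keeping only those centers. After at most $D$ steps we stop at an internal node. Group its children by the number of the cell's centers they hold, to within a factor of two, and keep the group holding the most centers. This group has $\Omega(\ln m)$ children. Trim them to hold equally many centers.

Finally, keep a class of cells whose nodes have the same type and the same number of retained children, to within a factor of two. Choose the class with the most centers, and trim each of its cells to exactly $B$ children. We have $B\to\infty$, and $\mathcal Q$ has lost only a polylogarithmic factor.

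Let $q$ be uniform in $\mathcal Q$. Let $A$ be its cell, and let $p$ be the label of the retained child above it. Given $A$, the label $p$ is uniform over $B$ distinct points. Put $h=\log B\le1$. Then
$$H(q)=K^2+\eta-o(1),\qquad H(p)\le1.$$
Each of a cell's labels is within distance 1 of one of its centers. So distances among the labels and centers of a cell are $O(1)$.

For random vectors we use the inner product $\langle X,X'\rangle=\mathbf E[X\cdot X']$ and its norm $\|\cdot\|$. Write $\mathrm{Var}(q\mid Y)=\|q-\mathbf E[q\mid Y]\|^2$.

**Lemma 4.2** *If $\mathrm{Var}(q\mid Y)=O(1)$, then $H(q\mid Y)\le\lambda\mathrm{Var}(q\mid Y)+o(1)$. Moreover, the quantity $a=\|\mathbf E[q\mid A,p]-\mathbf E[q\mid A]\|$ satisfies $\lambda a^2\le h+o(1)$.*

**Proof:** Let $J=\lceil|q-\mathbf E[q\mid Y]|^2\ln m\rceil$. This nonnegative integer has mean $O(\ln m)$, so $H(J)=o(1)$. Given $Y$ and $J$, the center lies in a ball of squared radius $J/\ln m$. The first claim follows from (3).

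Also by (3),
$$H(q\mid A,p)=\mathbf E\log|A|-h\ge\lambda\mathrm{Var}(q\mid A)-h-o(1).$$
Apply the first claim with $Y=(A,p)$, and use $a^2=\mathrm{Var}(q\mid A)-\mathrm{Var}(q\mid A,p)$. $\square$

We pass to subsequences on which all the bounded quantities below converge. We work with their limits and omit the $o(1)$ terms. Our goal is to contradict $H(q)=K^2+\eta$.

### 4.2 Resampling a label.

Fix an integer $t$ such that $t=1$ or $h>(t-1)/t$. Put $A_1=A$. Given $p$, draw $A_2,\dots,A_t$ from the law of $A$ given $p$, independently of each other and of $q$. Then draw a fresh label $p'$ from the law of $p$ given $A_1,\dots,A_t$.

**Lemma 4.3** *The probability that $p'=p$ tends to zero.*

**Proof:** For $t=1$ it is $1/B$. In general it is the expectation of
$$\Pr(p\mid A_1,\dots,A_t)=\Pr(p)^{1-t}B^{-t}\,\frac{\prod_i\Pr(A_i)}{\Pr(A_1,\dots,A_t)}.$$
The expectation of $1/\Pr(p)$ is at most $m$, and that of the last fraction is at most 1. By Markov's inequality, with probability $1-O(1/\ln m)$ the displayed probability is at most $(m\ln m)^{t-1}B^{-t}\ln m$. This tends to zero. $\square$

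Put
$$L=\|p-q\|^2,\qquad S=\|p'-q\|^2,\qquad\gamma=(S-L)/2,\qquad G=|\gamma|.$$
When $p'\ne p$, it labels a sibling. So $L\le1$ and $S\ge c^2$ for near type, and the reverse holds for far type. In either case $G>0$ and
$$\min(L,S)\le2(K-1)G,\qquad\max(L,S)\le2KG.\tag{4}$$

Let $e=p-q$ and $W=p-\mathbf E[p\mid A_1,\dots,A_t]$. The conditional independence of $p'$ gives
$$S=\|e-W\|^2+\|W\|^2,\qquad\gamma=-\langle e-W,W\rangle.\tag{5}$$
Since $W$ is orthogonal to all functions of the cells, $\gamma=\langle q-\mathbf E[q\mid A],W\rangle$.

Let $\bar W=\mathbf E[W\mid A,p]$ and $r=\|\bar W\|$. By construction $\bar W=\mathbf E[W\mid q]$. Hence $\gamma=\langle\mathbf E[q\mid A,p]-\mathbf E[q\mid A],\bar W\rangle$, and so
$$G\le ar.\tag{6}$$

### 4.3 Large branching.

Suppose that $h>1/2$, and take $t\ge2$ with $h>(t-1)/t$. Let $V=\mathrm{Var}(q\mid p)$ and $\kappa=(2t-2)/(2t-1)$.

The vectors $W_0=\mathbf E[W\mid p]$ and $W_i=\mathbf E[W\mid A_i,p]-W_0$, for $1\le i\le t$, are projections of $W$ onto mutually orthogonal subspaces. By symmetry, $W_1,\dots,W_t$ have a common norm $z$. Since $\bar W=W_0+W_1$, we have $\|W-\bar W\|^2\ge(t-1)z^2$.

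Take $\beta\in[0,1]$ and $\theta=1-\beta$. By (5),
$$S=\|e-\theta W\|^2+2\beta\gamma+(1-\beta^2)\|W\|^2.$$
The vector $W-\bar W$ is orthogonal to $e$ and to $\bar W$. The components of $e$ and $\bar W$ orthogonal to all functions of $p$ have norms $\sqrt V$ and $z$. Therefore
$$\|e-\theta W\|^2\ge(\sqrt V-\theta z)^2+(t-1)\theta^2z^2,\qquad\|W\|^2\ge r^2+(t-1)z^2.$$
Using $1-\beta^2\ge\theta^2$ and minimizing over $\theta z$, we obtain
$$S-2\beta\gamma-(1-\beta^2)r^2\ \ge\ (\sqrt V-\theta z)^2+(2t-2)\theta^2z^2\ \ge\ \kappa V.$$

For near type, take $\beta=1/K$. By (4) and (6),
$$\kappa V\le2(K-K^{-1})ar-(1-K^{-2})r^2\le(K^2-1)a^2.$$
For far type, take $\beta=0$. Then
$$\kappa V\le2(K-1)ar-r^2\le(K-1)^2a^2\le(K^2-1)a^2.$$
In both cases Lemma 4.2 gives
$$H(q)\le H(p)+H(q\mid p)\le1+\lambda V\le1+(K^2-1)\,h/\kappa.$$

If $h<1$, choose $t$ with $(t-1)/t<h\le t/(t+1)$. Since $t\ge2$, we have $h\le\kappa$, and so $H(q)\le K^2$. If $h=1$, a sufficiently large $t$ gives $H(q)<K^2+\eta$. Either way we have a contradiction.

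### 4.4 Small branching.

Suppose that $h\le1/2$. Take $t=1$, so that $\bar W=W$. Put $\omega=r^2/G$ and $h_0=\lambda G^2/r^2$. Then $\lambda G=\omega h_0$, and $h_0\le h\le1/2$ by (6) and Lemma 4.2.

We describe $q$ by means of both $p$ and $p'$. Since $H(p,p')\le2$ and $H(p'\mid q)=h$, the mutual information between $q$ and $(p,p')$ is at most $2-h$. Also $\|p-p'\|^2=2r^2$ and $\langle e,p-p'\rangle=r^2-\gamma$. Hence
$$\mathrm{Var}(q\mid p,p')\le\min_\theta\|e-\theta(p-p')\|^2=L-\frac{(r^2-\gamma)^2}{2r^2}=\min(L,S)-\frac{(r^2-G)^2}{2r^2}.$$
By (4) and Lemma 4.2,
$$H(q)\le2-h_0+h_0\,\psi(\omega),\qquad\text{where }\ \psi(\omega)=2(K-1)\omega-\tfrac12(\omega-1)^2.$$
It suffices to show that
$$K^2\ge2\qquad\text{and}\qquad\psi(\omega)\le2K^2-3,\tag{7}$$
for then $H(q)\le2+h_0(2K^2-4)\le K^2$.

The function $\psi$ has its maximum, $2K(K-1)$, at $\omega=2K-1$. This proves (7) when $K\ge3/2$.

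Now let $K<3/2$. By (5) we have $S\ge2G$, so (4) rules out far type. For near type,
$$K^2<H(q)\le1+\lambda L\le1+(K-1)\omega,$$
and so $\omega>K+1$. By Cauchy–Schwarz, $(r^2-G)^2=\langle e,W\rangle^2\le Lr^2$, which gives $(\omega-1)^2/\omega\le2(K-1)$. The left side increases for $\omega>1$. Substituting $K+1$ yields $K^2\ge2$. Finally, $K+1\ge2K-1$, so
$$\psi(\omega)\le\psi(K+1)=\tfrac32K^2-2\le2K^2-3.$$
This proves (7) and completes the proof of Theorem 4.1. $\square$

## 5 Query Sensitive Analysis.

Suppose that $\delta(q)>\epsilon$. Let $m_1\ge m_2\ge\cdots$ be the color counts in the ball $\mathcal B=B(q,(1+\epsilon)r_k)$, and number the colors accordingly. The mode is color 1, and
$$k-\sum_{i>1}m_i>m_2.\tag{8}$$

We count with the factor $c=(1+\epsilon)/(1+\xi)$, at radii that start at $1/(2c^2)$ and grow by factors of $1+\xi$. Call the first radius that is at least $r_k$ the *critical* radius. At every radius $r$ up to and including it, $P\cap B(q,cr)\subseteq\mathcal B$. This holds even when $r_k=0$, because the coordinates are integers.

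**Lemma 5.1** *Partition the colors into groups, with color 1 in a group by itself. Obtain a valid count for each group at each radius, and take the first radius at which these counts sum to at least $k$. At that radius, color 1 has a larger count than every other single-color group.*

**Proof:** The chosen radius is at most the critical one. So each count is at most the number of points of its group in $\mathcal B$. The count of color 1 is therefore at least $k-\sum_{i>1}m_i$, and every other single color has count at most $m_2$. Now apply (8). $\square$

### 5.1 Few colors.

Build a counting structure for each color, and let $n_i$ be the number of points of color $i$. The total space is $O^*(n)$. The time per radius is $O^*(\sum_in_i^{1-\alpha^2})$, which is $O^*(C^{\alpha^2}n^{1-\alpha^2})$ by concavity. Lemma 5.1 now proves Theorem 1.2(i).

For Corollary 1.1, build these structures for values of $\alpha$ spaced by a small constant, and try them in decreasing order. In each trial, find the radius $r$ of Lemma 5.1. Since the counts sum to at least $k$, we have $cr\ge r_k$. Obtain counts $u_i$ at radius $cr$, and accept color $j$ if
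$$k-\sum_{i\ne j}u_i>\max_{i\ne j}u_i.$$
Each $u_i$ bounds the number of points of color $i$ in $B(q,r_k)$ from above, so an accepted color is the mode. By (8), a color is accepted whenever $c^2(1+\xi)<1+\delta$. Thus we succeed with $\alpha$ within an arbitrarily small constant of $\delta/(1+\delta)$. If all trials fail, then $\delta$ is small enough that a scan of $P$ meets the claimed bound.

### 5.2 Arbitrarily many colors.

Put $s=\min(\alpha^2,1/2)$, $f=n^s$ and $E=n^{1-s}$, so that $f\le E$. Call a color *heavy* if it has more than $f$ points, and *light* otherwise. A similar division is used for range mode queries [4].

All the heavy colors can be counted in total time $O^*(nf^{-\alpha^2})=O^*(n^{1-s\alpha^2})$. It remains to find a short list of light candidates that contains the mode whenever the mode is light.

Fix a radius. Build the structure of Section 3 on the light points, with $N=n$ and this value of $E$. Step 2(b) is then a scan, and the table has size $O^*(n^{s/\alpha^2})=O^*(n)$. Call $q\in\mathcal G$ *tame* if at most $f$ light points are fuzzy for it.

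A tame query cannot return in step 2, since that requires at least $Z_i>f$ fuzzy points. So it reaches step 3, in what we call its *final state*. There $|Mid|<4Z_\ell$ and $|Y^\pm|\le Z_\ell+f\le2Z_\ell$. If two tame queries $q$ and $q'$ have the same final state, then every light point that is neither far from $q$ nor near $q'$ lies in $Mid\cup Y^+(q)\cup Y^-(q')$. There are at most $8Z_\ell=O(E\log n)$ such points.

**Lemma 5.2** *Let $\Gamma$ be a fixed set of light colors. With space $O^*(n)$, for any tame $q$ we can find in time $O^*(n^{1-s\alpha^2})$ a number $v$ such that*
$$\max_{i\in\Gamma}\#\{\text{near points of color }i\}\ \le\ v\ \le\ \max_{i\in\Gamma}\#\{\text{points of color }i\text{ that are not far}\}.$$

**Proof:** For each final state, store the tame query $q'$ with that final state that minimizes the right-hand side, together with the minimum value $v_0$.

Given $q$, find its final state. Use Lemma 2.1 with $L=8Z_\ell$ to list the light points that are near $q$ and far from $q'$. As shown above, there is no overflow. Obtain a valid count for each color of $\Gamma$ occurring in this list, and let $v$ be the maximum of these counts and $v_0$.

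The upper bound holds because $q$ itself competed in the minimization. For the lower bound, consider a color absent from the list. None of its points near $q$ is far from $q'$, so it has at most $v_0$ near points.

The time is $O^*(n^{1-\alpha^2}+Ef^{1-\alpha^2})=O^*(n^{1-s\alpha^2})$. $\square$

Number the light colors in binary. For each bit position, build Lemma 5.2 for the colors with a 0 in that position and for those with a 1. At each radius, form a candidate by choosing, in each position, the bit with the larger value of $v$. Abandon the radius if the run stops before step 3, an entry is missing, or a list overflows or has more than $8Z_\ell$ points. The time bound then holds whether or not $q$ is tame.

Suppose that color 1 is light, and consider the critical radius. All $k$ nearest neighbors are near, and all fuzzy points lie in $\mathcal B$. By (8), the number of fuzzy points is at most
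$$\sum_im_i-k<m_1\le f,$$
so $q$ is tame. Also by (8), color 1 has more than $m_2$ near points, while every other color has at most $m_2$ points that are not far. Hence every bit is chosen correctly, and color 1 is one of the $O(\log n)$ candidates.

Finally, store a counting structure at each node of a balanced binary tree over the light colors. This takes space $O^*(n)$. The light colors that are not candidates form the disjoint union of $O(\log^2n)$ nodes. Apply Lemma 5.1, using these nodes, the candidates and the heavy colors as groups, and return the single color with the largest count. The time is $O^*(n^{1-s\alpha^2})$, which proves Theorem 1.2(ii).

## 6 Conclusions

With near-linear space and few colors, a query of chromatic density greater than $\epsilon$ can be classified exactly, for any $k$, with the exponent of [1] for one $(1+\epsilon)$-approximate near neighbor. The constant $1/\alpha^2$ enters twice, through filtering and through the size of separation trees, and the agreement of the two is what makes the table fit.

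Several questions remain. For arbitrarily many colors and small $\epsilon$, we save $\Theta(\epsilon^4)$ in the exponent rather than $\Theta(\epsilon^2)$, and we do not know whether this loss is necessary. Our use of slack relies on all points contributing positively, so it does not cover signed weights. The preprocessing enumerates $\mathcal G$, and a practical construction would have to avoid this.

## References

[1] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proc. 28th ACM-SIAM Sympos. Discrete Algorithms*, 2017.

[2] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *Proc. 47th ACM Sympos. Theory Comput.*, 2015.

[3] S. Arya and D. M. Mount. Approximate range searching. *Comput. Geom.*, 17:135–152, 2000.

[4] T. M. Chan, S. Durocher, K. G. Larsen, J. Morrison, and B. T. Wilkinson. Linear-space data structures for range mode query in arrays. *Theory Comput. Syst.*, 55:719–741, 2014.

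[5] B. Chazelle, D. Liu, and A. Magen. Approximate range searching in higher dimension. *Comput. Geom.*, 39:24–29, 2008.

[6] A. Flores-Velazco and D. M. Mount. Boundary-sensitive approach for approximate nearest-neighbor classification. In *Proc. 29th European Sympos. Algorithms*, 2021.

[7] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[8] T. van der Horst, M. Löffler, and F. Staals. Chromatic $k$-nearest neighbor queries. In *Proc. 30th European Sympos. Algorithms*, 2022.

[9] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

[10] A. Kalavas and I. Psarros. Space-efficient approximate spherical range counting in high dimensions. In *Proc. 42nd Sympos. Comput. Geom.*, LIPIcs 367, article 60, 2026.

[11] D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. Chromatic nearest neighbor searching: A query sensitive approach. *Comput. Geom.*, 17:97–119, 2000.

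[12] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Sympos. Mathematical Theory of Automata*, pages 615–622, 1962.
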